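# The Limits of Tight Automata for $k$-Safety Hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical automaton of a regular $k$-safety hyperproperty, due to Finkbeiner, Haas and Torfah, recognizes bad prefixes of at most $k$ traces. A larger set of traces can, however, be a bad prefix although none of its proper subsets is. We characterize the possible sizes of such sets for traces of equal length. For $k\ge2$, a set $X$ of integers above $k$ is the set of all such sizes above $k$ for some regular $k$-safety hyperproperty, over some finite alphabet, if and only if $m\in X$ is decidable in nondeterministic space $O(m^k)$.

Consequently, for HyperLTL safety formulas with two universal quantifiers, it is $\Sigma^0_2$-complete whether an automaton of some arity, run on all tuples of traces, detects every equal-length bad prefix. When one exists, the necessary arity has no computable bound. We also show that membership queries for universally-safe HyperLTL are EXPSPACE-complete, which corrects a published polynomial-space bound, and PSPACE-complete for a fixed formula.

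**Index Terms:** Hyperproperties, Automata, Monitoring, Lower bounds.

## I. Introduction

Hyperproperties [2] are requirements on the set of all executions of a system. Many information-flow policies, such as observational determinism, are *$k$-safety* hyperproperties: every violation is witnessed by at most $k$ finite traces.

Finkbeiner, Haas and Torfah [1] gave regular $k$-safety hyperproperties a canonical representation as automata over $k$-tuples of traces. Their automata are *tight*, meaning that they accept a tuple as soon as it forms a bad prefix. One motivation for tightness is monitoring, where a violation should be reported at the moment it becomes unavoidable.

One might expect to achieve this by running the canonical automaton on all $k$-tuples of observed traces. But $k$-safety only guarantees that $k$ traces *eventually* suffice. Suppose that a request arrives at one of the $m$ positions of a time window, and that the system outputs a bit after the window closes. Consider the following 2-safety policy. A request at the first position yields 0, a request at the last position yields 1, and requests at adjacent positions yield the same bit. When the window closes, $m$ executions with all $m$ arrival times form a bad prefix. If any one of them is removed, the others can still satisfy the policy.

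We call an equal-length bad prefix without a bad proper subset a *core*. In this paper, we determine which sizes cores can have, and thereby how far tightness can be improved by raising the arity. The alphabets in our constructions depend on the instance.

- **Sizes of cores.** For $k\ge2$, the sets of core sizes above $k$ of regular $k$-safety hyperproperties are exactly the sets of integers above $k$ that lie in $\mathrm{NSPACE}(m^k)$ when written in unary (Theorem 1). For example, there is a 2-safety hyperproperty whose core sizes above 2 are exactly the odd primes.
- **Membership queries.** Deciding whether a set of equal-length traces is a bad prefix of a universally-safe HyperLTL formula is EXPSPACE-complete. For a suitable fixed formula it is PSPACE-complete (Theorem 2). The first statement refutes the polynomial-space bound in [1, Section V-A].
- **Delay.** For fixed $k\geq 2$, the worst-case delay of a $k$-ary automaton on $m>k$ traces is $2^{\Theta(m^k)}$ steps. The lower bound holds for every arity below $m$ (Theorem 3).
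- **Undecidability.** Already for 2-safety, it is undecidable whether the canonical automaton detects all equal-length bad prefixes (Theorem 4).

We also study minimal bad prefixes whose traces may differ in length. For regular 2-safety hyperproperties, Theorems 4 and 5 give the following classification.

| | All sizes at most $r$ (fixed $r\ge2$) | Sizes bounded |
|---|---|---|
| Cores | $\Pi^0_1$-complete | $\Sigma^0_2$-complete |
| Minimal bad prefixes | decidable | $\Sigma^0_1$-complete |

Section II fixes notation, and Section III relates cores to automata. Section IV contains the main construction. Sections V and VI derive the complexity and decidability results. Section VII discusses related work.

## II. Background

### A. Hyperproperties

Let $\Sigma$ be a finite alphabet and let $[m]=\{0,\dots,m-1\}$. Positions in traces start at 0. A *hyperproperty* is a set $\mathbf S\subseteq\mathcal P(\Sigma^\omega)$. For sets of traces, $T\le V$ means that each trace of $T$ is a prefix of a trace of $V$.

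A finite set $T\subseteq\Sigma^*$ is *bad*, or a *bad prefix*, if no $V\in\mathbf S$ satisfies $T\le V$. Otherwise it is *good*. If $T$ is bad and $T\le T'$, then $T'$ is bad. The hyperproperty is *$k$-safety* if every $V\notin\mathbf S$ has a bad prefix $T\le V$ with $|T|\le k$.

A *snapshot* is a nonempty set of finite traces of equal length. For $\sigma\in(\Sigma^r)^*$, the snapshot $\mathrm{unzip}(\sigma)$ consists of the $r$ components of $\sigma$. Snapshots are the sets that the automata and membership queries of [1] operate on.

### B. Bad-prefix automata

An *$r$-ary bad-prefix automaton* for $\mathbf S$ is a finite automaton $\mathcal A$ over $\Sigma^r$ such that, for all $V\subseteq\Sigma^\omega$,
$$V\notin\mathbf S\iff \mathrm{unzip}(\sigma)\le V\text{ for some }\sigma\in L(\mathcal A).$$
Without loss of generality, our automata are deterministic and complete, and never leave the set of accepting states.

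A $k$-safety hyperproperty is *regular* if it has a bad-prefix automaton of some arity. It then contains $\emptyset$ and is closed under subsets. Put
$$B_r(\mathbf S)=\{\sigma\in(\Sigma^r)^*\mid\mathrm{unzip}(\sigma)\text{ is bad}\}.$$
The *canonical automaton* of [1] is the minimal deterministic automaton for $B_r(\mathbf S)$, where $r$ is the least arity of a bad-prefix automaton for $\mathbf S$.

### C. HyperLTL

A universal HyperLTL formula [3] has the form $\forall\pi_1\dots\forall\pi_k.\,\psi$. Here $\psi$ is an LTL formula over atoms $p^i$, which state that proposition $p\in AP$ holds on $\pi_i$. A set $V\subseteq(2^{AP})^\omega$ is a model if all tuples in $V^k$ satisfy $\psi$. We use the operators next ($\bigcirc$), globally ($\Box$), until ($\mathcal U$), weak until ($\mathcal W$) and release.

The formula is *universally-safe* if $\psi$ defines a safety language. This holds if it is *syntactically safe*, that is, if the negation normal form of $\psi$ needs only next and release. An automaton for the bad prefixes of a safe $\psi$ is computable [4], and it is a $k$-ary bad-prefix automaton for the formula.

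### D. Queue machines

A *queue machine* is a tuple $M=(Q,\Gamma,q_0,\Delta)$ with $\{0,1,\sqcup\}\subseteq\Gamma$. Each transition $\tau\in\Delta$ has states $\mathrm{src}(\tau),\mathrm{tgt}(\tau)\in Q$ and symbols $\mathrm{rd}(\tau),\mathrm{wr}(\tau)\in\Gamma$. It removes $\mathrm{rd}(\tau)$ from the front of the queue and appends $\mathrm{wr}(\tau)$.

Fix $k$. On input $x\in\{0,1\}^m$ with $m\ge1$, the queue has length $N=m^k$ and initially contains $z=x\,\sqcup^{N-m}$. A *computation on $x$* is therefore a finite or infinite sequence $\tau_0\tau_1\dots$ with
$$\mathrm{src}(\tau_s)=\begin{cases}q_0&s=0\\ \mathrm{tgt}(\tau_{s-1})&s>0,\end{cases}\qquad \mathrm{rd}(\tau_s)=\begin{cases}z[s]&s<N\\ \mathrm{wr}(\tau_{s-N})&s\ge N.\end{cases}\tag{1}$$
A finite computation is *stuck* if it cannot be extended. The following simulation is standard.

**Lemma 1.** *Let $Z$ be a nondeterministic one-tape Turing machine that works on a bounded tape with marked end cells. One can construct in polynomial time a queue machine $M$ with the following properties, for every initial content $z$. The machine $M$ has a stuck computation iff $Z$ has a halting one, and $M$ has an infinite computation iff $Z$ has one. Each step of $Z$ takes at least one step of $M$.*

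*Proof.* The machine works in passes. On the queue $a_0\dots a_{N-1}$, it first reads $a_0$ and writes a separator. For $0<i<N$, it reads $a_i$ and writes the new content of cell $i-1$. Finally it reads the separator and writes the new content of cell $N-1$. The finite control stores the two previously read symbols.

The first pass marks the end cells and places the head and initial state on cell 0. Every later pass performs one step of $Z$. The transition of $Z$ is chosen and stored when the cell carrying the head is read, which is before any affected cell is written. If $Z$ has no transition, $M$ is stuck. At all other times $M$ has exactly one move. ∎

**Corollary 1.** *For every $L\subseteq\{0,1\}^+$ in $\mathrm{NSPACE}(m^k)$ there are queue machines $M$ and $M'$ such that*

1. *$x\in L$ iff $M$ has a stuck computation on $x$;*
2. *$x\in L$ iff $M'$ has no infinite computation on $x$.*

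*Proof.* By tape compression, $m^k$ cells suffice. For $M$, take a machine for $L$ that idles forever instead of rejecting. For $M'$, take a machine for the complement of $L$, which lies in $\mathrm{NSPACE}(m^k)$ by the Immerman–Szelepcsényi theorem [5], [6]. Add a step counter so that all its computations terminate, and then let it idle forever after accepting. Apply Lemma 1 to both machines. ∎

## III. Fully Tight Automata

### A. Automata for $m$ traces

We use the product construction of [1] for an arbitrary number $m$ of traces. Let $\mathcal A$ be an $r$-ary bad-prefix automaton for $\mathbf S$. The automaton $\mathcal A^{(m)}$ over $\Sigma^m$ runs one copy of $\mathcal A$ for each map $\varsigma:\{1,\dots,r\}\to\{1,\dots,m\}$. This copy reads the components $\varsigma(1),\dots,\varsigma(r)$.

A state of $\mathcal A^{(m)}$ is *failed* if some copy accepts. It is *live* if it starts an infinite path without failed states.

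**Lemma 2.** *For $\sigma\in(\Sigma^m)^*$, the set $\mathrm{unzip}(\sigma)$ is good iff $\sigma$ leads to a live state. In particular, $B_m(\mathbf S)$ is regular. If $\mathbf S$ is $k$-safety, it has a $k$-ary bad-prefix automaton.*

*Proof.* A set $\{v_1,\dots,v_m\}$ of infinite traces belongs to $\mathbf S$ iff the run on $(v_1,\dots,v_m)$ avoids failed states. By closure under subsets, $\{u_1,\dots,u_m\}$ is good iff there are such traces $v_i$ extending the $u_i$. This proves the first claim. If $\mathbf S$ is $k$-safety, every violating set has a violating subset of at most $k$ traces. Hence $\mathcal A^{(k)}$, with the failed states accepting, is a bad-prefix automaton. ∎

### B. Cores

**Definition 1 (Full tightness).** A bad-prefix automaton *flags* a snapshot $T$ if it accepts some $\sigma$ with $\mathrm{unzip}(\sigma)\le T$. It is *fully tight* if it flags every bad snapshot.

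Thus $T$ is flagged exactly when a monitor that runs the automaton on all tuples from $T$ has raised an alarm.

**Definition 2 (Cores).** A *core* is a bad snapshot all of whose proper subsets are good. The *spectrum* $\mathrm{Spec}(\mathbf S)$ is the set of cardinalities of the cores of $\mathbf S$.

**Lemma 3.** *No $r$-ary bad-prefix automaton flags a core of more than $r$ traces. A regular $k$-safety hyperproperty $\mathbf S$ has a fully tight $r$-ary automaton iff $\mathrm{Spec}(\mathbf S)\subseteq\{1,\dots,r\}$. In that case, the minimal automaton for $B_r(\mathbf S)$ is fully tight.*

*Proof.* Suppose that $T$ is flagged through $\sigma$. Choosing an extension in $T$ for each component of $\sigma$ gives a bad subset of at most $r$ traces. This proves the first claim and the necessity of the condition.

Conversely, suppose that all cores have at most $r$ traces. Then each core is represented in $B_r(\mathbf S)$. Every violating set has a bad snapshot as a prefix, and every bad snapshot contains a core. So the automaton for $B_r(\mathbf S)$ is a fully tight bad-prefix automaton. ∎

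If $\mathbf S$ has a bad-prefix automaton of arity 1, traces can be extended independently, and all cores are singletons. In general we have the following upper bound.

**Lemma 4.** *Given a bad-prefix automaton for $\mathbf S$ and a number $m$, it is decidable whether $m\in\mathrm{Spec}(\mathbf S)$. For a fixed regular $k$-safety hyperproperty, the problem is in $\mathrm{NSPACE}(m^k)$.*

*Proof.* Let $\mathcal A$ be $k$-ary, as Lemma 2 allows. For $m=1$, test whether $B_1(\mathbf S)$ is nonempty. For $m\ge2$ and a state $f$ of $\mathcal A^{(m)}$, let $f_{-i}$ consist of the copies that do not read component $i$. This is a state of $\mathcal A^{(m-1)}$.

By Lemma 2, $m\in\mathrm{Spec}(\mathbf S)$ iff some reachable state $f$ is not live while every $f_{-i}$ is live. These conditions force the $m$ traces to be distinct, because deleting a repeated component does not change the represented set.

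A state takes $O(m^k)$ bits and a letter takes $O(m)$ bits. Reachability and liveness are verified by guessing a path and a lasso, respectively. Non-liveness is verified in the same space by the Immerman–Szelepcsényi theorem. ∎

## IV. Encoding Computations in Cores

We now show that Lemma 4 is the only restriction on the spectrum above $k$. Fix $k\ge2$ and a queue machine $M$. We construct a formula $\varphi_{M,k}$ under which a set of $m$ suitable traces must simulate $M$, with one queue cell for each $k$-tuple of traces.

A universal formula cannot demand that all $m$ traces be present. Moreover, incomplete sets must not create additional large cores, whatever choices they have made so far. We therefore offer an escape from the simulation at every step. By the chain argument from the introduction, it can be used exactly when a trace is missing.

### A. The rules

The *shared* propositions are $\mathit{in}$, $\mathit{end}$, $\mathit{cut}$, carry bits $c_1,\dots,c_k$, and one proposition for each $\tau\in\Delta$. The *private* propositions are $\mathit{id}$, $\mathit{side}$, and pointers $h_1,\dots,h_k$.

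Suppose that $\mathit{end}$ first holds on a trace at position $m-1$. Its first $m$ positions form its *header*. The values of $\mathit{in}$ on the header spell its *input* $x\in\{0,1\}^m$. Its *index* is the first position at which $\mathit{id}$ or $\mathit{end}$ holds, and lies in $[m]$. Position $m+s$ is called *step $s$*.

- **(R1)** Any two traces agree on the shared propositions at every position.

Under (R1), all traces have the same $m$ and $x$. At every step where $\mathit{cut}$ holds, we require:

- **(R2)** The proposition $\mathit{side}$ is false on traces of index 0, true on traces of index $m-1$, and equal on any two traces with indices $i$ and $i+1$.

At every step $s$ where $\mathit{cut}$ does not hold, we require:

- **(R3)** Exactly one transition $\tau_s$ holds. If $s=0$, its source is $q_0$. If a transition with target $q$ holds at step $s-1$, the source of $\tau_s$ is $q$.
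- **(R4)** The bit $c_1$ holds. On traces of index $m-1$, we have $c_{j+1}\leftrightarrow(c_j\wedge h_j)$ for all $j<k$.
- **(R5)** If $s=0$, each $h_j$ holds exactly on the traces of index 0. If $s>0$, let $t,t'$ have indices $i$ and $(i+1)\bmod m$. The value of $h_j$ on $t'$ is its previous value on $t$ if $c_j$ held at step $s-1$, and its previous value on $t'$ otherwise.
- **(R6)** Call a tuple $(t_1,\dots,t_k)$ *active* when $h_j$ holds on $t_j$ for all $j$. Consider a tuple that is active at step $s$. If its previous active step is $s'$, and a transition writing $a$ holds at $s'$, then $\tau_s$ reads $a$. If it has no previous active step, then $\tau_s$ reads $x[i]$ if the indices of the tuple are $(i,0,\dots,0)$, and reads $\sqcup$ otherwise.

### B. The formula

Shared propositions without a superscript refer to $\pi_1$. We abbreviate
$$\begin{aligned}
\mathit{mark}^i&=\mathit{id}^i\vee\mathit{end}^i,\\
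\mathit{last}&=\neg\mathit{id}^1\;\mathcal U\;\mathit{end},\\
\mathit{succ}&=(\neg\mathit{mark}^1\wedge\neg\mathit{mark}^2)\;\mathcal U\;(\mathit{mark}^1\wedge\neg\mathit{mark}^2\wedge\bigcirc\mathit{mark}^2),\\
\mathit{val}_b&=\neg\mathit{mark}^1\;\mathcal U\;(\mathit{mark}^1\wedge(\mathit{in}=b)),\\
\mathit{row}&=\textstyle\bigwedge_{i\ge2}\mathit{mark}^i .
\end{aligned}$$
At position 0, $\mathit{mark}^i$ says that $\pi_i$ has index 0, and $\mathit{last}$ says that $\pi_1$ has index $m-1$. The formula $\mathit{succ}$ says that the index of $\pi_2$ exceeds that of $\pi_1$ by one. The formula $\mathit{val}_b$ says that the input bit at the index of $\pi_1$ is $b$.

Let $\mathit{one}$ state that exactly one transition holds. Let $\mathit{src}_q$ be the disjunction of the transitions with source $q$, and define $\mathit{tgt}_q$, $\mathit{rd}_a$, $\mathit{wr}_a$ likewise. Finally, put
$$\begin{aligned}
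\langle\chi\rangle&=\mathit{cut}\vee\chi, & \mathsf B(\chi)&=\neg\mathit{end}\;\mathcal W\;(\mathit{end}\wedge\bigcirc\chi),\\
H&=\textstyle\bigwedge_j h_j^j, & \mathit{next}_a&=\neg H\;\mathcal W\;(H\wedge\langle\mathit{rd}_a\rangle),\\
g_j&=(c_j\wedge h_j^1)\vee(\neg c_j\wedge h_j^2).
\end{aligned}$$
The formula $\mathsf B(\chi)$ says that $\chi$ holds at step 0, provided that the header ends.

The formula $\varphi_{M,k}$ has $k$ universal quantifiers. Its body is the conjunction of the following formulas, for all shared $p$ and all $q\in Q$, $a\in\Gamma$, $b\in\{0,1\}$ and $1\le j\le k$:
$$\begin{array}{ll}
\text{(R1)}&\Box(p^1\leftrightarrow p^2)\\[2pt]
\text{(R2)}&\mathit{mark}^1\to\mathsf B(\Box(\mathit{cut}\to\neg\mathit{side}^1)),\quad \mathit{last}\to\mathsf B(\Box(\mathit{cut}\to\mathit{side}^1)),\\
&\mathit{succ}\to\mathsf B(\Box(\mathit{cut}\to(\mathit{side}^1\leftrightarrow\mathit{side}^2)))\\[2pt]
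\text{(R3)}&\mathsf B(\langle\mathit{src}_{q_0}\rangle\wedge\Box\langle\mathit{one}\rangle\wedge\Box(\mathit{tgt}_q\to\bigcirc\langle\mathit{src}_q\rangle))\\[2pt]
\text{(R4)}&\mathsf B(\Box\langle c_1\rangle),\quad \mathit{last}\to\mathsf B(\Box\langle\bigwedge_{i<k}(c_{i+1}\leftrightarrow(c_i\wedge h_i^1))\rangle)\\[2pt]
\text{(R5)}&\mathit{mark}^1\to\mathsf B(\langle h_j^1\rangle),\quad\neg\mathit{mark}^1\to\mathsf B(\langle\neg h_j^1\rangle),\\
&(\mathit{succ}\vee(\mathit{last}\wedge\mathit{mark}^2))\to\mathsf B(\Box((g_j\to\bigcirc\langle h_j^2\rangle)\wedge(\neg g_j\to\bigcirc\langle\neg h_j^2\rangle)))\\[2pt]
\text{(R6)}&\mathsf B(\Box((H\wedge\mathit{wr}_a)\to\bigcirc\mathit{next}_a)),\\
&(\mathit{row}\wedge\mathit{val}_b)\to\mathsf B(\mathit{next}_b),\quad\neg\mathit{row}\to\mathsf B(\mathit{next}_\sqcup).
\end{array}$$
The operator $\mathcal U$ occurs only negatively, while $\mathcal W$ and $\Box$ occur only positively. Hence $\varphi_{M,k}$ is syntactically safe. It is computable in time polynomial in $|M|+k$.

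### C. The cores of the formula

A snapshot is *legal* if the rules hold at all of its positions. An instance of a rule involves at most $k$ traces and refers only to the current and earlier positions. A nonempty set of infinite traces is thus a model iff all its truncations are legal. A legal snapshot is *complete* if its header has ended and every index in $[m]$ occurs in it.

**Lemma 5.** *An illegal snapshot has a bad subset of at most $k$ traces. A legal snapshot that is not complete is good.*

*Proof.* A violated instance of a rule involves at most $k$ traces and remains violated in all their extensions.

Let $T$ be legal and not complete. If $\mathit{end}$ has not occurred, append the empty letter forever to every trace. Only (R1) applies, and it holds.

Otherwise some index $g\in[m]$ is missing. Append $\{\mathit{cut}\}^\omega$ to the traces of index below $g$, and $\{\mathit{cut},\mathit{side}\}^\omega$ to those of index above $g$. Rule (R1) is preserved, and (R3)–(R6) do not apply at the new steps. If index 0 occurs, it is below $g$. If index $m-1$ occurs, it is above $g$. Consecutive indices that both occur lie on the same side of $g$. So (R2) holds. ∎

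**Lemma 6.** *The transitions of a complete snapshot with input $x$ form a computation of $M$ on $x$. The snapshot is good iff this computation extends to an infinite one. Every finite computation $\rho$ on $x$ arises from a complete snapshot $T_{x,\rho}$ of exactly $|x|$ traces.*

*Proof.* Consider any snapshot that satisfies (R1), has header length $m$, and contains every index in $[m]$. We determine when it is legal. Since all indices occur, (R2) cannot be met. Hence $\mathit{cut}$ must be false at every step, and (R3)–(R6) apply throughout.

Let $d_j(s)=\lfloor s/m^{j-1}\rfloor\bmod m$. We claim that (R4) and (R5) together are equivalent to the following condition:

> $(*)$ At each step $s$, $h_j$ holds exactly on the traces of index $d_j(s)$, and $c_j$ holds iff $d_i(s)=m-1$ for all $i<j$.

Indeed, (R5) places all pointers at index 0 at step 0. Given the pointers at step $s$, rule (R4) prescribes exactly the stated carries, because a trace of index $m-1$ is present. Every trace has a cyclic predecessor, so (R5) then prescribes that pointer $j$ advances modulo $m$ iff $c_j$ holds. This is the increment of a counter in base $m$, and the claim follows by induction.

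Under $(*)$, a tuple with indices $(i_1,\dots,i_k)$ is active exactly at the steps
$$s\equiv\sum_j i_jm^{j-1}\pmod N,\qquad N=m^k.$$
Some tuple is active at every step $s$. Its previous active step is $s-N$ if $s\ge N$, and there is none if $s<N$. For $s<N$, its indices have the form $(i,0,\dots,0)$ iff $s=i<m$. Hence (R3) and (R6) say precisely that one transition holds at each step and that these transitions satisfy (1).

Thus the snapshot is legal iff $\mathit{cut}$ is false at all steps, $(*)$ holds, and the transitions form a computation on $x$.

To obtain $T_{x,\rho}$, take $m=|x|$ headers with input $x$, where header $i$ carries $\mathit{id}$ at position $i$ only. Continue them according to $\rho$ and $(*)$, with all other propositions false.

If the computation of a complete snapshot has an infinite extension, continuing every trace in the same way yields a model. Conversely, suppose that the snapshot is good. Extend its traces to a model. The longer truncations of this model are complete, so their transitions form an infinite extension of the computation. ∎

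**Lemma 7.** *If $T_{x,\rho}$ is bad, it is a core. For $m>k$, the formula $\varphi_{M,k}$ has a core of size $m$ iff $M$ has a stuck computation on some input of length $m$.*

*Proof.* The nonempty proper subsets of $T_{x,\rho}$ are legal and not complete, so they are good by Lemma 5. This proves the first claim. If $\rho$ is stuck, then $T_{x,\rho}$ is bad by Lemma 6, and is a core of size $|x|$.

Conversely, let $T$ be a core with $|T|>k$. By Lemma 5, it is complete. Selecting one trace of each index gives a complete subset with the same input and computation. This subset is bad by Lemma 6, so it equals $T$. Hence the input has length $|T|$. The computation has no infinite extension, so it extends to a stuck one. ∎

### D. Characterization of spectra

**Theorem 1.** *Let $k\ge2$ and $X\subseteq\{k+1,k+2,\dots\}$. The following are equivalent.*

1. *$X=\mathrm{Spec}(\mathbf S)\setminus\{1,\dots,k\}$ for a regular $k$-safety hyperproperty $\mathbf S$ over some finite alphabet.*
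2. *The same holds for some $\mathbf S$ defined by a syntactically safe formula with $k$ universal quantifiers.*
3. *$\{1^m\mid m\in X\}\in\mathrm{NSPACE}(m^k)$.*

*Proof.* Statement 2 implies 1 by Section II-C, and 1 implies 3 by Lemma 4. Assume 3. Corollary 1 gives a machine $M$ that has a stuck computation exactly on the inputs $1^m$ with $m\in X$. By Lemma 7, $\varphi_{M,k}$ satisfies 2. ∎

## V. The Cost of Detecting Bad Prefixes

### A. Membership queries

A membership query in the learning framework of [1] asks whether a snapshot is bad. Write $T_x$ for $T_{x,\rho}$ with $\rho$ empty. It consists of $|x|$ traces of length $|x|$.

**Theorem 2.**

1. *For a fixed regular $k$-safety hyperproperty, membership queries for $m$ traces of length $n$ are decidable in nondeterministic space $O(m^k+\log n)$.*
2. *For $k\ge2$ and every $L\subseteq\{0,1\}^+$ in $\mathrm{NSPACE}(m^k)$, there is a syntactically safe formula with $k$ quantifiers for which $T_x$ is bad iff $x\in L$. In particular, membership queries are PSPACE-complete for some fixed formula with two quantifiers.*
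3. *If a universally-safe formula is part of the input, membership queries are EXPSPACE-complete. Hardness holds for two traces of length two.*

*Proof.* For 1, compute the state of $\mathcal A^{(m)}$ reached on the input, and test non-liveness as in Lemma 4.

For 2, take $\varphi_{M',k}$ with $M'$ from Corollary 1, and apply Lemma 6. For PSPACE-hardness, let $L$ encode the true quantified Boolean formulas, which are decidable in linear space.

For 3, a snapshot is good iff the formula is satisfiable together with the requirement that each given trace has an extension. This is an $\exists^*\forall^*$ HyperLTL formula of polynomial size, as observed in [1]. Satisfiability of such formulas is in EXPSPACE [7].

For hardness, fix a deterministic one-tape machine that decides a language within $2^{p(|y|)}$ cells on input $y$, where $p$ is a polynomial with $p(n)\ge n+2$. Given $y$, let $Z_y$ erase its tape, write $y$, and run this machine. It halts on acceptance and idles forever on rejection. Let $M$ be the queue machine for $Z_y$, and put $k=p(|y|)$. The formula $\varphi_{M,k}$ is computable in polynomial time. On input $00$ the queue has $2^k$ cells. By Lemmas 1 and 6, $T_{00}$ is bad iff $y$ is accepted. ∎

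*Remark.* The first theorem of [1, Section V-A] states that membership queries need space polynomial in the size of the body and in $k\log|T|$. With part 3, this would give $\mathrm{PSPACE}=\mathrm{EXPSPACE}$, contradicting the space hierarchy theorem. The proof there tests each $k$-tuple against the body separately, whereas a single choice of extensions must work for all tuples. The second algorithm of that section, based on satisfiability, is correct and matches our lower bound.

### B. Delay

**Theorem 3.** *Let $k\ge2$.*

1. *Let $\mathcal A$ be a $k$-ary bad-prefix automaton with $n$ states, and let $T$ be a bad snapshot of $m$ traces. If each trace is extended by $n^{m^k}$ letters, then $\mathcal A$ flags the result.*
2. *There is a syntactically safe formula with $k$ quantifiers with the following property. For every $m>k$, some bad snapshot of $m$ traces can be extended by at least $2^{m^k}$ letters per trace without being flagged by any bad-prefix automaton of arity below $m$.*

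*Proof.* For 1, suppose that the extension is not flagged. Then the run of $\mathcal A^{(m)}$ avoids failed states and repeats a state while reading the new letters. So $T$ leads to a live state, contradicting Lemma 2.

For 2, let $Z$ erase its $N$ cells, count deterministically through all $N$-bit numbers, and halt. Let $M$ be its queue machine, and consider $\varphi_{M,k}$ with $x=0^m$. There is no infinite computation, so $T_x$ is bad. A stuck computation $\rho$ has at least $2^{m^k}$ steps. The extension $T_{x,\rho}$ is a core of size $m$ by Lemma 7. By Lemma 3, no automaton of smaller arity flags it. ∎

## VI. Decidability of Tightness

### A. Traces of equal length

**Theorem 4.** *Let $\mathbf S$ be given by a syntactically safe formula with two quantifiers, or by a bad-prefix automaton of arity 2. The alphabet is part of the input.*

1. *For each fixed $r\ge2$, it is $\Pi^0_1$-complete whether $\mathbf S$ has a fully tight $r$-ary automaton. It is also $\Pi^0_1$-complete whether its canonical automaton is fully tight.*
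2. *It is $\Sigma^0_2$-complete whether $\mathbf S$ has a fully tight automaton of some arity.*
3. *Among the inputs that have a fully tight automaton, the least possible arity is not bounded by any computable function of the input size.*

*Proof.* By Lemma 3, the existence questions ask whether $\mathrm{Spec}(\mathbf S)\subseteq\{1,\dots,r\}$ and whether $\mathrm{Spec}(\mathbf S)$ is finite. The canonical automaton is fully tight iff $\mathrm{Spec}(\mathbf S)\subseteq\{1,2\}$. This follows from Lemma 3 if its arity is 2, and both sides hold if its arity is 1. Lemma 4 now gives the upper bounds. Formulas translate effectively into automata, so it suffices to prove the lower bounds for formulas.

For a deterministic Turing machine $E$, put
$$X_E=\{\,r+1+y+t\mid E\text{ halts on }1^y\text{ after exactly }t\text{ steps}\,\}.$$
A linear-space machine for $\{1^m\mid m\in X_E\}$ is computable from $E$: it tries all $y,t$ with $r+1+y+t=m$. The proof of Theorem 1 then effectively yields a formula with two quantifiers whose spectrum above 2 is $X_E$.

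The set $X_E$ is empty iff $E$ halts on no unary input. It is finite iff $E$ halts on finitely many unary inputs. These problems are $\Pi^0_1$-complete and $\Sigma^0_2$-complete, respectively [8]. This proves 1 and 2.

For 3, consider machines $E$ modified to diverge on all nonempty inputs. Then $|X_E|\le1$, so a fully tight automaton exists. If $E$ halts on the empty input after $t$ steps, every such automaton has arity greater than $t$. A computable bound would therefore decide the halting problem. ∎

### B. Traces of different lengths

The conclusion of [1] proposes to base tightness on minimal bad prefixes. A bad prefix is *minimal* if deleting or shortening any one of its traces makes it good. Its traces may differ in length. Let $\mathrm{Spec}^*(\mathbf S)$ be the set of sizes of minimal bad prefixes. An automaton of fixed arity can represent all of them only if this set is finite.

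Call a bad prefix *irredundant* if all its proper subsets are good. Minimal bad prefixes are irredundant. Conversely, if we shorten a trace of an irredundant set and the result is still bad, then the result is irredundant and has the same size. Hence $\mathrm{Spec}^*(\mathbf S)$ is also the set of sizes of irredundant bad prefixes. In particular, it contains $\mathrm{Spec}(\mathbf S)$.

Unlike the spectrum, $\mathrm{Spec}^*(\mathbf S)$ has only bounded multiplicative gaps. The proof adapts Dechter's argument from local to global consistency [9].

**Lemma 8.** *Let $\mathbf S$ be a regular $k$-safety hyperproperty, let $r\ge k$, and let $D=|\Sigma|(r-1)+1$. If $\mathrm{Spec}^*(\mathbf S)$ has no element in $\{r+1,\dots,D\}$, then it has no element above $r$.*

*Proof.* Call a tuple $(u_1,\dots,u_m)$ of finite traces *locally good* if every set of at most $r$ entries is good. By the hypothesis, every set of at most $D$ entries is then good.

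We claim that for each $i$, some letter can be appended to $u_i$ so that the tuple remains locally good. Otherwise, for each $a\in\Sigma$ there is a set $U_a$ of at most $r-1$ other entries such that $U_a\cup\{u_ia\}$ is bad. Every infinite extension of $u_i$ extends some $u_ia$. So $\{u_i\}\cup\bigcup_aU_a$ is a bad set of at most $D$ entries, a contradiction.

Extending the entries in turn yields infinite traces $v_1,\dots,v_m$. If they violated $\mathbf S$, at most $k\le r$ entries would form a bad set at some finite stage. Thus the entries of every locally good tuple form a good set. An irredundant bad prefix of more than $r$ traces would be locally good, so none exists. ∎

**Theorem 5.** *Given a $k$-ary bad-prefix automaton and $r\ge k$, it is decidable whether all minimal bad prefixes have at most $r$ traces. Whether their sizes are bounded is $\Sigma^0_1$-complete. Hardness holds for syntactically safe formulas with two quantifiers.*

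*Proof.* For each $m$, the statement $m\in\mathrm{Spec}^*(\mathbf S)$ can be written in monadic second-order logic over $(\mathbb N,<)$. The sentence quantifies over $m$ finite traces, their infinite extensions, and runs of the automaton. This logic is decidable [10]. By Lemma 8, only finitely many values of $m$ need to be tested for a given $r$. This proves the first claim and membership in $\Sigma^0_1$.

For hardness, we use Berger's theorem: it is $\Sigma^0_1$-complete whether a finite set $\Theta$ of Wang tiles fails to tile the plane [11]. By compactness, $\Theta$ fails iff it cannot tile the strip $\mathbb N\times[n]$ for some $n$.

Take the propositions $\mathit{id}$, $\mathit{end}$, $\mathit{side}$, and one proposition for each tile. Headers, indices and steps are defined as before, but no proposition is shared. We impose three rules.

- Each trace carries exactly one tile at each step, and consecutive tiles match horizontally.
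- Traces with the same header length and the same index agree on tiles and $\mathit{side}$ at every step.
- Traces with the same header length and indices $i,i+1$ carry vertically matching tiles at every step, and agree on $\mathit{side}$ at step 0.

Equal header length is expressed by $(\neg\mathit{end}^1\wedge\neg\mathit{end}^2)\,\mathcal U\,(\mathit{end}^1\wedge\mathit{end}^2)$. Equal index is expressed by the same formula with $\mathit{mark}$ in place of $\mathit{end}$. These formulas and $\mathit{succ}$ occur only as premises. As in Section IV-B, the rules therefore form a syntactically safe formula with two quantifiers.

Suppose that $\Theta$ tiles the plane, and let $m\ge2$. Take $m$ headers of length $m$, one for each index. Extend those of index 0 and $m-1$ by one step, with the tiles at $(0,0)$ and $(0,m-1)$ and with opposite values of $\mathit{side}$. This set is bad. After any one trace is deleted, the others can follow the rows of the tiling, with $\mathit{side}$ changing only at the missing index. Hence $m\in\mathrm{Spec}^*(\mathbf S)$ for all $m\geq2$.

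Now suppose that $\Theta$ does not tile $\mathbb N\times[n]$. Let $T$ be an irredundant bad prefix with $|T|\ge3$. We show that $|T|\le n$.

A trace whose header has not ended can avoid $\mathit{end}$ forever, and is then subject to no rule. It would be redundant, so all headers in $T$ have ended.

Suppose that two traces have the same header length and index. If they disagree on tiles or $\mathit{side}$ at a common step, they form a bad pair. Otherwise one of them can copy these propositions from any extension of the other, and is redundant. Both cases are impossible.

Finally, join two traces if their header lengths agree and their indices differ by one. No rule relates different connected components, so they can be extended independently. Since $T$ is irredundant, it is connected. It therefore consists of traces with one header length and consecutive indices. Any $n$ consecutive ones already form a bad set, since a model extending them would tile the strip. Hence $|T|\le n$. ∎

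## VII. Related Work

Tight automata for trace properties are due to Kupferman and Vardi [4]. The closest work to ours is [1], from which we take bad-prefix automata for hyperproperties and the product construction. Bonakdarpour and Sheinvald [12] develop related canonical forms for sets of finite words.

Monitors that instantiate an automaton for each tuple of traces appear in [13]. Coenen et al. [14] detect losing prefixes at the earliest point for a number of traces fixed in advance, by solving a game over all these traces. Our results concern whether one arity suffices for every number of traces. Bonakdarpour and Finkbeiner [15] show that a fixed HyperLTL formula can be evaluated on a tree-shaped log in logarithmic space. Theorem 2 shows that deciding whether a log can be *extended* to a model is harder. Its third part parallels the EXPSPACE-completeness of $\exists^*\forall^*$ satisfiability [7]. The undecidability results for recognizing hypersafety in [1], [16] rely on quantifier alternation, which our formulas do not use.

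Several ingredients come from finite model theory. A successor chain that constrains a structure only when it has no gap is the idea behind Tait's counterexample to the Łoś–Tarski theorem on finite structures [17]. Theorem 1 is an analogue of the characterization of first-order spectra by Jones and Selman [18]. The use of $k$-tuples to address $m^k$ memory cells is standard in descriptive complexity [19]. Theorems 4 and 5 resemble the undecidability of boundedness for Datalog [20]. To our knowledge, the sizes of irredundant bad prefixes of hyperproperties have not been characterized before.

## VIII. Conclusion

The parameter $k$ of a regular $k$-safety hyperproperty bounds the number of traces that eventually witness a violation. For $k\ge2$, it does not bound the number needed when the violation first becomes unavoidable. For traces of equal length, these numbers can form any $\mathrm{NSPACE}(m^k)$ set above $k$. Canonical automata therefore cannot in general be made fully tight by raising their arity, and it is undecidable when they can. For a given arity, Theorem 5 provides a decidable sufficient condition.

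We leave open an exact characterization of the sets $\mathrm{Spec}^*(\mathbf S)$, and whether Theorem 1 holds over a single atomic proposition.
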